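# How Early Can Square Loss Fit Random Labels? A Sharp Threshold over All Feature Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

With full-rank features, gradient descent (GD) on the square loss classifies all $n$ training examples correctly once the model size $p$ reaches $n$. Kini and Thrampoulidis noticed in simulations that the training error already vanishes for smaller models. We determine how much smaller the model can be. For uniformly random labels, the least size at which some feature matrix gives zero training error with probability at least $1/2$ is

$$p=n-(1+o(1))\,\frac{n}{\log_2 n}.$$

The lower bound holds for every feature matrix chosen without seeing the labels and for every training rule that is affine in the labels. An explicit matrix attains it. With the logistic loss, about $n/2$ features suffice. For independent labels that take each value with probability at least a constant $\eta$, the saving $n-p$ is at most $(1+o(1))\frac{1-\eta}{\eta}\,n/\log_2 n$, which is tight within a factor of $6$. For the logistic and Gaussian-mixture models with isotropic Gaussian features, the transition occurs at $n-p\sim n/(2\sigma^2\ln n)$, where $\sigma^2$ is the smallest population square loss.

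## 1 Introduction

### 1.1 Motivation

The peak of a double-descent curve is usually placed where the model first fits its training set. In classification, fitting can mean that the empirical loss is zero, or only that every training label is predicted correctly. For the logistic loss, both happen when the data become linearly separable. For the square loss they are different events.

Kini and Thrampoulidis [1] compare the two losses when $p/n\to\kappa$. They show that the square loss has its peak at $\kappa=1$ and has zero training error for $\kappa>1$. They also point out that the training error in their simulations vanishes at a different value of $\kappa$, which they do not locate.

We ask how far the guarantee $\kappa>1$ can be improved, both in the models of [1] and with the best possible features. The second question is the square-loss counterpart of Cover's capacity theorem [2].

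### 1.2 Contributions

1. We bound the training error from below for **every** feature matrix and every rule that is affine in the labels, assuming independent noisy labels. For uniformly random labels, the probability of zero training error tends to $0$ once $n-p$ exceeds $n/\log_2 n$ by a constant factor greater than one (Proposition 3.1).

2. We construct features on which least squares matches this bound, including its constant (Proposition 3.2). For uniformly random labels, the best expected training error at $\kappa=1-\delta$ is therefore $2^{-(1+o(1))/\delta}$ as $\delta\to0$.

3. We locate the transition in the two Gaussian models of [1] (Proposition 3.3). At any fixed signal strength, the guarantee $\kappa>1$ can be improved by order $1/\ln n$ and no more.

### 1.3 Related works

Separability thresholds, which govern the logistic loss, go back to Cover [2]. They were computed for Gaussian models with signal in [3, 4].

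The limiting training error of linear discriminants on Gaussian data at fixed $\kappa$ is classical; see [5], and [6] for general convex losses. We claim no novelty for Proposition 3.3(a), which is included for comparison. Logarithmic thresholds caused by the maximum of many nearly Gaussian variables appear in the capacity of Hopfield networks [7]. They also appear in the coincidence of least squares with the support vector machine at $p\asymp n\ln n$ [8, 9]. Proposition 3.3(b) has the same mechanism. These works all assume random features of a specified kind.

Among bounds for general features, Holzmüller [10] bounds the mean squared test error of ridgeless regression. Alon [11] shows that matrices entrywise close to the identity have high rank. Neither result controls the signs of fitted values. To our knowledge, Proposition 3.1 is the first sharp limit on the zero-one training error of least squares over all feature matrices.

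We borrow three ideas. Kernel vectors are selected by pivoting, as in [12]. Lemma 4.2 is related to Montgomery-Smith's lower bound for Rademacher sums [13], although we need the exact exponent and cannot afford any loss in the level. The second-moment method for mixtures of likelihood ratios is standard in hypothesis testing [14].

## 2 Learning model

### 2.1 Data models

The feature matrix $W\in\mathbb R^{n\times p}$ has rows $w_i$, and the labels are $y\in\{\pm1\}^n$. Put $k=n-p$ and $\delta=k/n$.

**Arbitrary features.** The matrix $W$ is deterministic. The labels are independent and satisfy

$$\eta\le \mathbb P(y_i=1)\le1-\eta \tag{1}$$

for a fixed $\eta\in(0,1/2]$. We call the labels *fair* if $\eta=1/2$. Random features are covered by conditioning, provided that these assumptions hold conditionally.

**Gaussian features.** The vectors $z_i=y_iw_i$ are i.i.d. In some orthonormal basis, $z_i=(V_i,g_i)$, where $g_i\sim\mathcal N(0,I_{p-1})$ is independent of $V_i$. The law of $V_i$ is sub-Gaussian uniformly in $n$ and converges weakly to that of a nonconstant variable $V$. Define

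$$c=\frac{\mathbb EV}{\mathbb EV^2},\qquad \sigma^2=\mathbb E(1-cV)^2=1-\frac{(\mathbb EV)^2}{\mathbb EV^2}.$$

Both models of [1] have this form. Let $r$ be the total signal strength and $s$ the strength of the observed features. Let $G,G'$ be independent standard normal variables.

- In the **Gaussian-mixture (GM) model**, $V=s+G$ and $\sigma^2=1/(1+s^2)$.
- In the **logistic model**, $V=YG$, where $\mathbb P(Y=1\mid G,G')=f(sG+\sqrt{r^2-s^2}\,G')$ and $f$ is the sigmoid. Gaussian integration by parts gives $\sigma^2=1-4s^2(\mathbb Ef'(rG))^2$.

### 2.2 Classification algorithms

A rule is *label-affine of rank at most $p$* if its fitted values are

$$\hat y=Hy+h_0,\qquad \operatorname{rank}H\le p, \tag{2}$$

where $H$ and $h_0$ do not depend on $y$.

For least squares (LS), $H$ is the orthogonal projection onto the column space of $W$, and $h_0=0$. Every iterate of GD on the square loss also satisfies (2), because each update is affine in $(\beta,y)$. This remains true with weight decay, momentum, sample weights or minibatches. The initialization, the hyperparameters and the stopping time must be chosen independently of the labels.

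With the convention $\operatorname{sgn}(0)=1$, write

$$N=\#\{i:\operatorname{sgn}(\hat y_i)\ne y_i\},\qquad \mathcal R_{\rm train}=N/n.$$

Throughout, $\|\cdot\|$ is the Euclidean norm and $Q$ is the standard Gaussian tail function.

## 3 Sharp asymptotics

### 3.1 Arbitrary features

Set

$$c_\eta=\frac{1-\eta}{\eta}\,\ln2 .$$

**Proposition 3.1 (Lower bound).** *Let the labels be independent and satisfy (1). Consider any rule of the form (2) with $p<n$.*

*(a) There is a constant $C_\eta$, depending only on $\eta$, such that*

$$\mathbb E\,\mathcal R_{\rm train}\ \ge\ \exp\big(-c_\eta/\delta-C_\eta\,\delta^{-2/3}\big).$$

*(b) Fix $\lambda>1$ and $0\le\omega<1-1/\lambda$. If $k\ge\lambda c_\eta\, n/\ln n$, then*

$$\mathbb P(N\ge n^{\omega})\to1$$

*as $n\to\infty$, uniformly in the rule and the label probabilities. In particular, $\mathbb P(N=0)\to0$.*

**Proposition 3.2 (Matching example).** *For every $1\le k<n$, there is a matrix $W\in\mathbb R^{n\times(n-k)}$ with rows in general position such that LS with fair labels satisfies*

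$$\mathbb E\,\mathcal R_{\rm train}\le 4\cdot2^{-1/\delta}.$$

**Remark 1 (The threshold).** For fair labels, $c_\eta n/\ln n=n/\log_2n$. If $k\sim\lambda n/\log_2n$, the example has $\mathbb EN\le n^{1-1/\lambda+o(1)}$. For $\lambda<1$, it has zero training error with probability tending to one. For $\lambda>1$, it shows that the range of $\omega$ in Proposition 3.1(b) cannot extend beyond $1-1/\lambda$. Together, the two propositions prove the threshold stated in the abstract.

**Remark 2 (Comparison with the logistic loss).** For rows in general position, fair labels are separable with probability $2^{1-n}\sum_{j<p}\binom{n-1}{j}$ [2]. This tends to one for every fixed $\kappa>1/2$. On separable data, logistic GD with a small enough step size reaches zero training error [15]. Thus the logistic loss saves half of the features on every such matrix, whereas the square loss saves a vanishing fraction even on the best one.

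### 3.2 Gaussian features

**Proposition 3.3 (Gaussian models).** *Consider LS with the Gaussian features of Section 2.1.*

*(a) If $p/n\to\kappa\in(0,1)$, then in probability*

$$\mathcal R_{\rm train}\to \mathbb E\,Q\!\left(\frac{\kappa+(1-\kappa)cV}{\sigma\sqrt{\kappa(1-\kappa)}}\right)>0 .$$

*In the GM model, the limit is $Q\big(\sqrt{(\kappa+s^2)/(1-\kappa)}\big)$.*

*(b) Suppose $k\sim\lambda n/(2\sigma^2\ln n)$ for a fixed $\lambda>0$. If $\lambda<1$, then $\mathbb P(N=0)\to1$. If $\lambda>1$, then $\ln N/\ln n\to1-1/\lambda$ in probability.*

**Remark 3 (Dependence on the noise).** Let the first feature be a clean label and the others be independent Gaussian noise. Flip each label independently with probability $\eta$. Then $\sigma^2=4\eta(1-\eta)$, so the transition occurs at $k\sim n/(8\eta(1-\eta)\ln n)$. The threshold in Proposition 3.1(b) exceeds this by the factor $8(1-\eta)^2\ln2<6$.

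## 4 Proofs

Write $\mu_j=\mathbb Ey_j$ and $K=\ker H$, so that $\dim K\ge k$. In Sections 4.1–4.3, implicit constants may depend on $\eta$.

The lower bound rests on the following observation. Shifting the mean of the labels along a vector $a\in K$ leaves the mean fitted values unchanged. If $a_i=1$, such a shift can force $y_i$ to take the value opposite to its prediction. The shift costs about $c_\eta\|a\|^2$ in relative entropy.

### 4.1 Two lemmas

**Lemma 4.1.** *Every subspace $E\subseteq\mathbb R^n$ of dimension at least $n/b>0$ contains a vector $a$ with $\|a\|^2\le b$ and $a_i=\|a\|_\infty=1$ for some $i$.*

We call $i$ the *pivot* of $a$.

*Proof.* Let $P$ be the orthogonal projection onto $E$, and let $P_{ii}$ be its largest diagonal entry. Then $P_{ii}\ge1/b$, and $|P_{ji}|\le\sqrt{P_{ii}P_{jj}}\le P_{ii}$ for all $j$. Take $a$ to be column $i$ of $P$ divided by $P_{ii}$. Its squared norm is $1/P_{ii}$. ∎

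**Lemma 4.2.** *Let $(y_j)_{j\in B}$ be independent signs satisfying (1). Let $h\in\mathbb R^B$, $a\in[-1,1]^B$ and $b\ge\max(1,\|a\|^2)$. Put $\nu=\sum_jh_j(1-|a_j|)\mu_j$. For each $\epsilon\in\{\pm1\}$, the event*

$$A_\epsilon=\big\{y_j=\epsilon a_j\text{ whenever }|a_j|=1,\quad \epsilon\langle h,y\rangle\le\langle h,a\rangle+\epsilon\nu\big\}$$

*has probability at least $\exp\big(-c_\eta\|a\|^2-O(b^{2/3})\big)$.*

*Proof.* Replacing $y$ by $\epsilon y$, we may assume $\epsilon=1$. Put $m_j=a_j+(1-|a_j|)\mu_j\in[-1,1]$. The inequality in $A_1$ then reads $\langle h,y-m\rangle\le0$. Let $\theta=b^{-1/3}/2$.

*Coordinates with $|a_j|>1-\theta$.* Prescribe $y_j=a_j$ if $|a_j|=1$, and $y_j=-\operatorname{sgn}h_j$ otherwise. In both cases $h_j(y_j-m_j)\le0$. Each prescription has probability at least $\eta$, and

$$\ln(1/\eta)\le c_\eta\le c_\eta a_j^2/(1-\theta)^2.$$

*The remaining coordinates.* Let $\tilde{\mathbb P}$ be the product law with means $m_j$ on these coordinates. Let $L=\prod_jL_j$ be its density with respect to $\mathbb P$.

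Fix $j$, and write $t=|a_j|$ and $\pi=\mathbb P(y_j=\operatorname{sgn}a_j)$. Under $\tilde{\mathbb P}$, this probability becomes $q=\pi+t(1-\pi)$. As a function of $t$, the relative entropy $\tilde{\mathbb E}\ln L_j$ vanishes at $0$ together with its derivative. Its second derivative is

$$\frac1{(\pi/(1-\pi)+t)(1-t)}\le\frac{1-\eta}{\eta}\cdot\frac1{1-t^2}.$$

Integrating twice gives

$$\tilde{\mathbb E}\ln L_j\le\frac{1-\eta}{\eta}\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}\le c_\eta t^2 .$$

Since $\ln(q/\pi)\le t/\eta$ and $\sqrt{1-t}\,\ln\frac1{1-t}\le t$, we also have

$$\widetilde{\operatorname{Var}}(\ln L_j)=q(1-q)\ln^2\frac{q}{\pi(1-t)}\le 4t^2/\eta^2 .$$

Let $X=\sum_j h_j(y_j-m_j)$, summed over the remaining coordinates. Under $\tilde{\mathbb P}$, the sum is centered, and each $y_j$ takes both values with probability at least $\theta\eta$. Hence

$$\tilde{\mathbb E}X^4\le\frac{2}{\theta\eta}(\tilde{\mathbb E}X^2)^2.$$

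By Cauchy–Schwarz and Hölder, a nonzero centered variable satisfies $\mathbb P(X<0)\ge(\mathbb EX^2)^2/(4\mathbb EX^4)$. Thus $\tilde{\mathbb P}(X\le0)\ge\theta\eta/8$, which also holds if $X\equiv0$.

By Chebyshev's inequality, $\ln L\le\tilde{\mathbb E}\ln L+8\sqrt{b/(\theta\eta^3)}$ outside an event of $\tilde{\mathbb P}$-probability at most $\theta\eta/16$. Changing measure and including the prescribed coordinates gives

$$\mathbb P(A_1)\ge\frac{\theta\eta}{16}\exp\Big(-\frac{c_\eta\|a\|^2}{(1-\theta)^2}-8\sqrt{b/(\theta\eta^3)}\Big).$$

Substituting $\theta=b^{-1/3}/2$ proves the lemma. ∎

### 4.2 Proof of Proposition 3.1(a)

Let $b=(1+\delta^{1/3})/\delta$. Apply Lemma 4.1 a total of $\lceil\delta^{1/3}k/2\rceil$ times, each time to the vectors in $K$ that vanish at all previous pivots. Each of these subspaces has dimension at least $k(1-\delta^{1/3}/2)\ge n/b$. The resulting pivots are distinct.

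Fix one resulting vector $a$, with pivot $i$, and let $h$ be row $i$ of $H$. Then $\langle h,a\rangle=0$. On the event $A_\epsilon$ of Lemma 4.2,

$$y_i=\epsilon,\qquad \epsilon\hat y_i\le\epsilon(\nu+h_{0,i}).$$

For $\epsilon=-\operatorname{sgn}(\nu+h_{0,i})$, this means that example $i$ is misclassified. Summing over the pivots yields

$$\mathbb E\,\mathcal R_{\rm train}\ge\tfrac12\delta^{4/3}\exp\big(-c_\eta b-O(b^{2/3})\big),$$

which implies the claim. ∎

### 4.3 Proof of Proposition 3.1(b)

We construct many opportunities for an error and show that they are almost uncorrelated. The main difficulty is that near-extremal rules produce fitted values arbitrarily close to zero. We therefore measure every perturbation against a scale attached to the relevant row of $H$.

Choose $\alpha>0$ such that $1-7\alpha-(1+\alpha)/\lambda>\omega$, and set

$$\gamma=n^{-\alpha},\qquad b=\frac{(1+\alpha)\ln n}{\lambda c_\eta},\qquad m=\lceil n^{1-7\alpha}\rceil .$$

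We take $n$ large. All estimates are uniform in $H$, $h_0$, $\mu$ and the indices below.

**Step 1: a deterministic construction.** We perform $m$ rounds, maintaining a set $F$ of frozen coordinates and a subspace $E\subseteq K$ of vectors that vanish on $F$. Initially $F=\emptyset$ and $E=K$.

In a round, Lemma 4.1 provides $a\in E$ with pivot $i$ and $\|a\|^2\le b$. Let $h$ be row $i$ of $H$. Among the coordinates $j\notin F$ with $|a_j|\le\gamma$, let $j^*$ maximize $|h_j|$, and put $\tau=|h_{j^*}|$. Define

$$B=\{j:|a_j|>\gamma\}\cup\{j^*\},\qquad U=[n]\setminus(F\cup B),\qquad v=a\mathbf 1_U,\qquad u=h\mathbf 1_U.$$

The sets $F,B,U$ partition $[n]$, and $i\in B$. Moreover,

$$|B|\le2b\gamma^{-2},\qquad \|v\|_\infty\le\gamma,\qquad \|u\|_\infty\le\tau.$$

For the next round, freeze $B$ and every $j$ with $|v_j|>\gamma^3$ or $|u_j|>\gamma^3\|u\|$. Restrict $E$ to the vectors $a'$ that vanish on the enlarged frozen set and satisfy

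$$\langle u,a'\rangle=0,\qquad \sum_j\frac{v_ja'_j}{1-\mu_j^2}=0. \tag{3}$$

Each round freezes $O(b\gamma^{-6})$ coordinates and imposes $O(b\gamma^{-6})$ linear constraints. The total over all rounds is $o(n/\ln n)$. Hence $\dim E\ge n/b$ throughout, and $j^*$ always exists. The $m$ pivots are distinct.

In what follows, $F$ denotes the frozen set at the start of the round under consideration.

**Step 2: events that force an error.** Fix a round. Let $\tilde a\in\mathbb R^B$ agree with $a$, except that $\tilde a_{j^*}=-\operatorname{sgn}h_{j^*}$. Since $\langle h,a\rangle=0$ and $a$ vanishes on $F$,

$$\langle h_B,\tilde a\rangle\le-\langle u,v\rangle-\tau/2 .$$

Apply Lemma 4.2 on $B$ to $h_B$ and $\tilde a$, with $b+1$ in place of $b$. This gives a number $\nu$ and two disjoint events $A_\pm$ that depend only on $y_B$. Define

$$R(y)=h_{0,i}+\nu+\langle h_F,y_F\rangle+\langle u,y\rangle,\qquad R_\epsilon=R-\epsilon\langle u,v\rangle .$$

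On $A_\epsilon$, we have

$$y_i=\epsilon,\qquad \epsilon\hat y_i\le\epsilon R_\epsilon-\tau/2. \tag{4}$$

If $u\ne0$, put $\rho=\gamma^{1/4}\|u\|$ and

$$\Psi_\epsilon(t)=\min\Big\{1,\ \frac{\big(\min(\tau/2,\rho)-\epsilon t\big)_+}{2\rho}\Big\}.$$

If $u=0$, put $\Psi_\epsilon(t)=\mathbf 1\{\operatorname{sgn}t=-\epsilon\}$. These functions have three properties.

- **(P1)** If $A_\epsilon$ occurs and $\Psi_\epsilon(R_\epsilon)>0$, then example $i$ is misclassified.
- **(P2)** We have $\Psi_++\Psi_-\le1$ everywhere, and $\mathbb E[\Psi_+(R)+\Psi_-(R)]\ge1-O(\gamma^{1/4})$.
- **(P3)** A random perturbation of the argument with expected absolute value $O(\sqrt\gamma\,\|u\|)$ changes $\Psi_\epsilon$ by $O(\gamma^{1/4})$ in $L^1$.

Property (P1) follows from (4). For (P3), use the Lipschitz constant $1/(2\rho)$ when $u\ne0$. When $u=0$, the perturbation is zero.

For (P2), the sum is identically $1$ if $u=0$ or $\tau\ge2\rho$. Otherwise it is at most $1$, with equality for $|t|\ge2\rho$. In that case $\|u\|_\infty<2\gamma^{1/4}\|u\|$. The variable $\langle u,y\rangle$ is independent of $y_F$ and has variance at least $2\eta\|u\|^2$. The Berry–Esseen theorem then gives $\mathbb P(|R|<2\rho)=O(\gamma^{1/4})$.

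We also need a coupling. Suppose that two sign vectors $y,y^\circ$ each have independent coordinates, and let $d=\mathbb Ey-\mathbb Ey^\circ$. Couple them monotonically, independently across coordinates. Then $\mathbb E(y_j-y_j^\circ)^2=2|d_j|$, so every fixed vector $x$ satisfies

$$\mathbb E\,|\langle x,y-y^\circ-d\rangle|\le\sqrt{2\|d\|_\infty}\,\|x\|. \tag{5}$$

**Step 3: the first moment.** Put $\xi_j=(y_j-\mu_j)/(1-\mu_j^2)$, so that $|\xi_j|\le1/(2\eta)$. Define

$$L_\epsilon=\prod_{j\in U}(1+\epsilon v_j\xi_j),\qquad D_\epsilon=\frac{\mathbf 1_{A_\epsilon}L_\epsilon}{\mathbb P(A_\epsilon)} .$$

Then $D_\epsilon$ is the density of a probability law $\mathbb P_\epsilon$. This law conditions $y_B$ on $A_\epsilon$ and shifts the means on $U$ by $\epsilon v$. Since $R$ does not involve $y_B$, (5) and (P3) give

$$\mathbb E_\epsilon\Psi_\epsilon(R_\epsilon)=\mathbb E\Psi_\epsilon(R)+O(\gamma^{1/4}). \tag{6}$$

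By Taylor expansion, $\ln L_\epsilon$ has variance $O(b)$ under $\mathbb P_\epsilon$, and its mean is

$$(1+O(\gamma))\sum_j\frac{v_j^2}{2(1-\mu_j^2)}\le c_\eta\|v\|^2.$$

Here we used $1/(8\eta(1-\eta))\le c_\eta/(2\ln2)$ and $2\ln 2>1$. By Chebyshev's inequality, the event

$$T_\epsilon=\{\ln L_\epsilon\le c_\eta\|v\|^2+b^{2/3}\}$$

has $\mathbb P_\epsilon$-probability $1-o(1)$.

For round $l$, define

$$Z_l=\sum_{\epsilon=\pm1}D_\epsilon\,\Psi_\epsilon(R_\epsilon)\,\mathbf 1_{T_\epsilon}.$$

By (6) and (P2), $\mathbb EZ_l=1+o(1)$. By (P1), $Z_l>0$ implies an error at the pivot of round $l$. Finally, Lemma 4.2 and the inequality $\|\tilde a\|^2+\|v\|^2\le b+1$ give

$$0\le Z_l\le M,\qquad M=\exp\big(c_\eta b+O(b^{2/3})\big)=n^{(1+\alpha)/\lambda+o(1)}. \tag{7}$$

**Step 4: two rounds.** Let $l<l'$, and mark the objects of the later round with a prime. By construction, $F\cup B\subseteq F'$ and $B'\cup U'\subseteq U$. On $B'\cup U'$, we have $|v_j|\le\gamma^3$ and $|u_j|\le\gamma^3\|u\|$. Since $a'=a'\mathbf 1_{B'}+v'$ and $|B'|\le2b\gamma^{-2}$, the constraints (3) imply

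$$|\langle u,v'\rangle|=O(b\gamma)\|u\|,\qquad \sum_j\frac{v_jv'_j}{1-\mu_j^2}=O(b\gamma). \tag{8}$$

Consider the product $D_\epsilon D'_{\epsilon'}$. The factors of $L_\epsilon$ indexed by $B'$ have product at most $e^{O(b\gamma)}$. The factors indexed by $U'$ have expectation

$$\mathbb E\prod_{j\in U'}(1+\epsilon v_j\xi_j)(1+\epsilon'v'_j\xi_j)=\prod_{j\in U'}\Big(1+\frac{\epsilon\epsilon'v_jv'_j}{1-\mu_j^2}\Big)\le e^{O(b\gamma)},$$

by (8). Drop the former factors and normalize the latter. We obtain

$$D_\epsilon D'_{\epsilon'}\le(1+o(1))\,\frac{d\mathbb P_{\epsilon\epsilon'}}{d\mathbb P}, \tag{9}$$

where the probability law $\mathbb P_{\epsilon\epsilon'}$ has three independent blocks:

- $y_{F'}$ has the same law as under $\mathbb P_\epsilon$;
- $y_{B'}$ has its original law conditioned on $A'_{\epsilon'}$;
- the coordinates in $U'$ are independent, with means $\mu_j+\epsilon v_j+\epsilon'v'_j+O(|v_jv'_j|)$.

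Couple $y\sim\mathbb P_{\epsilon\epsilon'}$ with $y^\circ\sim\mathbb P_\epsilon$ so that they agree on $F'$ and are monotonically coupled on $U'$. On $U'$, their mean difference $d$ satisfies $\|d\|_\infty=O(\gamma)$ and $\|d-\epsilon'v'\|=O(\gamma^3\sqrt b)$. The coordinates in $B'$ change $\langle u,y\rangle$ by at most $4b\gamma\|u\|$. Hence (5) and (8) yield

$$\mathbb E|R_\epsilon(y)-R_\epsilon(y^\circ)|=\mathbb E|\langle u,y-y^\circ\rangle|=O(\sqrt\gamma\,\|u\|),$$

$$\mathbb E|R'_{\epsilon'}(y)-R'(y^\circ)|=\mathbb E|\langle u',y-y^\circ-\epsilon'v'\rangle|=O(\sqrt\gamma\,\|u'\|).$$

Applying (P3) in both rounds gives

$$\mathbb E_{\epsilon\epsilon'}\big[\Psi_\epsilon(R_\epsilon)\Psi'_{\epsilon'}(R'_{\epsilon'})\big]\le\mathbb E_\epsilon\big[\Psi_\epsilon(R_\epsilon)\Psi'_{\epsilon'}(R')\big]+o(1).$$

On the right, neither the law nor $R'$ depends on $\epsilon'$. Sum first over $\epsilon'$, using $\Psi'_++\Psi'_-\le1$. Then sum over $\epsilon$, using (6) and (P2). After dropping the indicators of $T_\epsilon$ and $T'_{\epsilon'}$ and applying (9), we conclude that

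$$\mathbb E[Z_lZ_{l'}]\le1+o(1). \tag{10}$$

**Step 5: conclusion.** Let $Z=m^{-1}\sum_lZ_l$. Then $\mathbb EZ=1+o(1)$. By (7) and (10),

$$\mathbb EZ^2\le1+o(1)+O(M/m)=1+o(1).$$

Thus $Z\to1$ in probability. The pivots are distinct, so $N\ge mZ/M$. By the choice of $\alpha$, this exceeds $n^\omega$ with probability tending to one. ∎

### 4.4 Proof of Proposition 3.2

Let $b=\lfloor n/k\rfloor$, and choose $k$ disjoint blocks of $b$ coordinates. Let the columns of $W$ form a basis of the space of vectors that sum to zero on every block. This space has dimension $n-k$.

Outside the blocks, LS gives $\hat y_i=y_i$. On a block with label average $\bar y$, it gives $\hat y_i=y_i-\bar y$. Therefore $y_i\hat y_i>0$ unless all labels in the block of $i$ agree. That event has probability $2^{1-b}\le4\cdot2^{-1/\delta}$.

We have used finitely many strict inequalities, and the LS projection is continuous at a matrix of full column rank. A small enough generic perturbation of $W$ preserves these inequalities and puts the rows in general position. ∎

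### 4.5 Proof of Proposition 3.3

Let $\Pi$ be the projection onto the orthogonal complement of the column space of the matrix with rows $z_i$. Then $y_i\hat y_i=1-(\Pi\mathbf 1)_i$. Given $\mathbf V=(V_1,\dots,V_n)$, the range of $\Pi$ is a uniformly random $k$-dimensional subspace of $\mathbf V^\perp$.

Let $e=\mathbf 1-\hat c\,\mathbf V$ be the projection of $\mathbf 1$ onto $\mathbf V^\perp$. The law of large numbers gives $\hat c\to c$ and $\|e\|^2/n\to\sigma^2$. In particular, $\mathbf V$ and $e$ are nonzero with probability tending to one. By rotational invariance,

$$\Pi\mathbf 1=\Pi e\overset{d}{=}Te+\sqrt{T(1-T)}\,\|e\|\,\frac{\Gamma'}{\|\Gamma'\|}.$$

Here $T\sim\mathrm{Beta}(k/2,(p-1)/2)$ and $\Gamma\sim\mathcal N(0,I_n)$ are independent of each other and of $\mathbf V$. The vector $\Gamma'$ is the projection of $\Gamma$ onto $\{\mathbf V,e\}^\perp$.

In both regimes, $T/\delta\to1$ and $\|\Gamma'\|^2/n\to1$ in probability. Sub-Gaussianity gives $\|\mathbf V\|_\infty+\|e\|_\infty=O_P(\sqrt{\ln n})$, and hence $\|\Gamma-\Gamma'\|_\infty=o_P(1)$. Uniformly in $i$,

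$$(\Pi\mathbf 1)_i=Te_i+(1+o_P(1))\,\sigma\sqrt{\delta(1-\delta)}\,\big(\Gamma_i+o_P(1)\big). \tag{11}$$

For (a), the empirical law of the margins $y_i\hat y_i$ therefore converges to the law of

$$\kappa+(1-\kappa)cV-\sigma\sqrt{\kappa(1-\kappa)}\,\Gamma_1,$$

with $V$ and $\Gamma_1$ independent. This law has no atoms, which proves the formula. In the GM model it is normal, with mean $(\kappa+s^2)/(1+s^2)$ and variance $(1-\kappa)(\kappa+s^2)/(1+s^2)^2$.

For (b), we have $T\|e\|_\infty=o_P(1)$. Fix a small $t>0$. By (11), with probability tending to one, $N$ lies between the two counts

$$\#\big\{i:\Gamma_i\ge(1\pm t)\sqrt{2\ln n/\lambda}\big\}.$$

These are binomial variables with means $n^{1-(1\pm t)^2/\lambda+o(1)}$. Apply Markov's inequality when $\lambda<1$. When $\lambda>1$, apply Chebyshev's inequality and let $t\downarrow0$. ∎

## 5 Discussion

**On the impact of loss.** For fair labels, the transition to zero training error occurs at the following values of $n-p$, to first order.

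| Loss | Features | Saving $n-p$ |
|---|---|---|
| Logistic | any in general position [2] | $n/2$ |
| Square | isotropic Gaussian | $\tfrac12\,n/\ln n$ |
| Square | best possible | $(\ln2)\,n/\ln n$ |

Optimizing the features improves on the Gaussian saving by exactly the factor $2\ln2\approx1.39$. Label-independent regularization or stopping cannot improve on that optimum.

**On the simulations of [1].** At fixed signal strength, the two square-loss thresholds merge at $\kappa=1$, but only at a logarithmic rate. Consider the GM model with the polynomial profile $s^2=4(1-(1+\kappa)^{-2})$ used in [1]. The limit in Proposition 3.3(a) is about $10^{-2}$ at $\kappa=0.5$ and $4.4\times10^{-4}$ at $\kappa=0.7$. For $n=500$, these values correspond to about $5$ and $0.2$ errors. This is consistent with a training error that appears to vanish well before the peak.

**On labels that are nearly deterministic.** Some labels may be allowed to violate (1). After conditioning on them, the rule remains affine of rank at most $p$ in the other labels. Proposition 3.1 then applies with $n$ and $k$ reduced by the number of exceptions. Some noise is necessary, since one well-chosen feature fits deterministic labels.

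## 6 Future work

Our constant is sharp only for fair labels. For $\eta<1/2$, it is determined within the factor given in Remark 3. Our extremal matrix is deterministic, and we do not know whether features with i.i.d. rows can exceed the Gaussian constant $1/2$. Label-dependent stopping and feature selection fall outside (2), as do non-quadratic losses. Finding the best saving over all feature matrices for the losses $|1-t|^q$ would be a natural next step.
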